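# Invisible Noise in Online Nonnegative Matrix Factorization with General Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise in a data stream changes the expected loss that online nonnegative matrix factorization minimizes. We ask when the change is only an additive constant, so that the noise is invisible to the learner. Among smooth separable divergences, exactly two admit a small entrywise noise that is invisible to first order: the squared-$\ell_2$ loss and the (possibly shifted) Kullback–Leibler (KL) divergence. For KL, the noise that remains invisible at higher orders is not Poisson. It is the compound Poisson–exponential noise generated by Feller's branching diffusion, and its moments are forced to all orders. For this noise we prove an exact identity between the noisy and clean losses, valid for every dictionary and noise level. Consequently, replacing each Poisson count $N$ by a Gamma variable of shape $N$ makes the bias of KL factorization exponentially small whenever the clean coefficients stay away from their constraints. The clean data need not have low rank, and the counts may be sparse.

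## I. Introduction

Given a stream of vectors $v\in\mathbb R_+^F$, online nonnegative matrix factorization (NMF) seeks a dictionary $W$ with $K$ columns that minimizes
$$\mathbb E\,\ell(v,W),\qquad \ell(v,W)\triangleq\min_{h\in\mathcal H}d(v\Vert Wh). \tag{1}$$
Zhao, Tan and Xu [1] study a projected stochastic gradient method for (1) under many divergences $d$. They choose $d$ by the likelihood of the noise: squared-$\ell_2$ for Gaussian noise, KL for Poisson noise, and Itakura–Saito (IS) for Gamma noise. They also create long streams by replicating a dataset and adding such noise.

Classical likelihood theory does not justify this choice, because each sample brings its own parameter $h$. A longer stream only gives a better approximation of the *noisy* expected loss. We therefore ask:

*For which divergences, and which noises, does the noisy expected loss equal the clean one up to a constant?*

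### A. Prior Works

For a fixed $y$, every Bregman divergence satisfies $\mathbb E\,d(v\Vert y)=d(\mathbb Ev\Vert y)+\text{const}$ [2]. In (1), however, $y=Wh$ is fitted to the noisy sample, and the amount of overfitting can depend on $W$. This is an instance of the incidental parameter problem [3]. Dikmen and Févotte [4] raised this concern for NMF and responded by integrating out $h$ under a prior. To our knowledge, the question above has not been considered.

### B. Challenges and Main Contributions

The fitted coefficients have no closed form, so expanding (1) in the noise level produces infinitely many implicit conditions. We instead find a differential identity for $\ell$ and integrate it along a diffusion. Our contributions are threefold.

1. We prove an exact identity for KL under Feller noise. The only term that depends on the dictionary counts lost degrees of freedom. We bound it exponentially, with no explicit dependence on $F$.
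2. We classify the divergences that admit an invisible noise. Up to scaling and a shift, they are the two used by Lee and Seung [5]. We also show that the invisible noise for KL is asymptotically unique.
3. We show that Poisson data can be converted into Feller data by adding noise. This gives a one-line correction to the online algorithm.

## II. Notations and Overview of Noise Models

### A. Notations

The Euclidean and Frobenius norms are written $\|\cdot\|$, and the spectral norm $\|\cdot\|_2$. The vectors $e_i$ are the standard basis, and $\mathbf 1$ is the all-ones vector. We write $\partial_i$ for differentiation in the $i$-th data coordinate, and $[\theta^k]$ for the coefficient of $\theta^k$.

A divergence $d(x\Vert y)=\sum_i\rho(x_i,y_i)$ is *smooth and separable* if $\rho$ is continuous on $\mathbb R_{++}^2$, zero on the diagonal, positive elsewhere, and $C^\infty$ near the diagonal with $\rho_{yy}(x,x)>0$. This covers all $\alpha$- and $\beta$-divergences and the Huber loss. For KL, $\rho(x,y)=x\log(x/y)-x+y$, and we allow $x=0$.

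### B. Overview of Noise Models

*1) Small noise.* At level $t>0$, each clean entry $\xi>0$ is replaced independently by a variable $v$ whose law depends only on $(t,\xi)$. We require, as $t\to0$,
$$\mathbb E(v-\xi)=t\,b(\xi)+o(t),\qquad \mathbb E(v-\xi)^2=t\,a(\xi)+o(t),$$
with $a>0$, and $\mathbb E|v-\xi|^k=O(t^{k/2})$ for every $k$. The noise is *centered* if $\mathbb Ev=\xi$. Gaussian noise, multiplicative Gamma noise and the scaled Poisson noise $t\,\mathrm{Poi}(\xi/t)$ are examples.

*2) Feller noise.* For $x\in\mathbb R_+^F$, draw independently
$$N_i\sim\mathrm{Poi}(2x_i/t),\qquad v_i^t\sim\tfrac t2\,\mathrm{Gamma}(N_i,1), \tag{2}$$
where $\mathrm{Gamma}(0,1)$ is the point mass at zero. This is the law at time $t$ of the diffusion started at $x$ with generator $\frac12\sum_i v_i\partial_i^2$ [6]. Its coordinates are independent continuous martingales absorbed at zero, and
$$\log\mathbb E\,e^{\theta(v_i^t-x_i)}=\frac{x_it\theta^2/2}{1-t\theta/2},\qquad \theta<2/t. \tag{3}$$
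The $k$-th cumulant of $v_i^t$ is $k!\,(t/2)^{k-1}x_i$.

## III. Related Works

### A. Corrections for Incidental Parameters

Bonhomme, Jochmans and Weidner [7] construct estimating equations that are insensitive to nuisance parameters up to any chosen order. Iterated corrections, including infinite-order ones, are developed in [8], [9]. These methods apply to far more general models than ours, but they derive new equations from a specified likelihood. Our correction leaves the loss and its gradient formula unchanged, has no order to choose, and comes with a nonasymptotic bound that allows the factorization to be misspecified.

Moment methods for topic models [10] are consistent at fixed document length. They assume an exact structured factorization and do not minimize (1).

### B. Degrees of Freedom and Random Weights

For least squares with Gaussian noise, the link between overfitting and degrees of freedom is classical [11], including under polyhedral constraints [12]. For mixture weights, it is standard that the Hessian of the negative log-likelihood is the sum of the outer products of the scores. Takeuchi's trace correction [13] therefore equals the dimension. Our pointwise identity is a form of this fact. The new observation is that it can be integrated exactly along the diffusion (2).

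Exponential random weights are those of the Bayesian and weighted likelihood bootstraps [14], [15], where they serve to quantify uncertainty.

## IV. Problem Formulation

We use the constraint sets of [1],
$$\mathcal C=\Big\{W\in[0,1]^{F\times K}:\textstyle\sum_kw_{ik}\ge\epsilon\ \ \forall i\Big\},\qquad \mathcal H=[\epsilon',U]^K.$$
Let $\hat h(v,W)$ be a measurable choice of minimizer in (1). The stochastic gradient $G(v,W)$ is $\nabla_Wd(v\Vert Wh)$ evaluated at $h=\hat h$. For KL, with $y=W\hat h$,
$$G_{ik}=(1-v_i/y_i)\hat h_k,\qquad \|G\|\le C_0(1+\|v\|_1),$$
where $C_0=U\sqrt K\max\{\sqrt F,1/(\epsilon\epsilon')\}$.

*1) Global quantities for KL.* Let $x\sim\mathbb P$ be the clean sample and define
$$f_t(W)\triangleq\mathbb E\,\ell(v^t,W),$$
with $v^t$ given by (2). Thus $f_0$ is the clean loss.

**Definition 1** (Degrees of freedom). Let $S$ be the support of $v$. Let $I$ be the set of $k$ for which some minimizer in (1) has $\epsilon'<h_k<U$. Then $\mathrm{df}(v,W)\triangleq\operatorname{rank}W_{S,I}$.

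**Definition 2** (Margin). If $h=\hat h(x,W)$ is interior to $\mathcal H$, put $z_i=(w_{ik}h_k/(Wh)_i)_{k\le K}$ and
$$J=\sum_ix_iz_iz_i^T,\qquad r=\min_k\min\Big\{1-\frac{\epsilon'}{h_k},\frac U{h_k}-1\Big\},\qquad m(x,W)=r^2\lambda_{\min}(J).$$
Otherwise put $m(x,W)=0$. Define
$$p_t(x,W)=\min\big\{1,\ 3\cdot9^Ke^{-m(x,W)/(240t)}\big\},\qquad p_t(W)=\mathbb E\,p_t(x,W).$$

*2) Local invisibility.* An *exact fit* is a pair $(x,W)$ with $x=Wh$, where $W$ has rank $K$ and both factors are entrywise positive. When discussing an exact fit, we rescale $W$ and choose $\epsilon,\epsilon',U$ so that all constraints are inactive. For a smooth separable divergence, $\ell$ is then smooth nearby and $G=\nabla_W\ell$. For $(x,W)$ near an exact fit, the gradient bias of a small noise is
$$B_t(x,W)\triangleq\mathbb E[\chi(v)G(v,W)]-G(x,W).$$
Here $\chi$ is a smooth cutoff with small support, equal to one near $x$. Changing $\chi$ alters $B_t$ by $O(t^k)$ for every $k$. For KL and nonnegative noise, so does omitting it.

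**Definition 3.** A small noise is *invisible to first order* if every exact fit has a neighborhood in which $B_t(x,W)=o(t)$ pointwise.

## V. Algorithm

Suppose that we observe counts $N_i\sim\mathrm{Poi}(nx_i)$, independent given $x$. When $\|x\|_1=1$, the parameter $n$ is the expected document length.

> **Algorithm 1** (Online KL-NMF with Gamma randomization).
> Input: $W_0\in\mathcal C$, a step size $\eta$, and mini-batch sizes $\tau_j$. For $j=0,1,\dots$:
> 1. Read $\tau_j$ new independent count vectors.
> 2. Replace each count $N_i$ by an independent $v_i\sim\mathrm{Gamma}(N_i,1)/n$.
> 3. Let $\bar G_j$ be the mini-batch average of $G(v,W_j)$.
> 4. Set $W_{j+1}=\Pi_{\mathcal C}(W_j-\eta\bar G_j)$, where $\Pi_{\mathcal C}$ is the Euclidean projection.

Steps 3 and 4 are the update of [1]. Step 2 preserves zeros and produces exactly Feller noise with $t=2/n$.

## VI. Main Theorems

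**Assumptions.**

1. In Theorems 1 and 2 and Corollary 1, $d$ is KL and $\mathbb P$ has compact support in $\mathbb R_+^F$. We set $C=C_0(2+3\max_{\operatorname{supp}\mathbb P}\|x\|_1)$.
2. In Theorems 3 and 4, the dimensions are fixed and satisfy $2\le K\le F-3$.

**Theorem 1** (Exact identity). *For every $t>0$ there is a constant $c_t$ such that, for all $W\in\mathcal C$,*
$$f_t(W)=f_0(W)+c_t+R_t(W),\qquad R_t(W)=\frac12\int_0^t\mathbb E\big[K-\mathrm{df}(v^s,W)\big]\,ds. \tag{4}$$

**Theorem 2** (Exponential invisibility). *For all $t>0$ and $W\in\mathcal C$:*

*(a) $0\le R_t(W)\le\frac{Kt}2p_t(W)$. Hence every minimizer $\widehat W$ of $f_t$ satisfies*
$$f_0(\widehat W)\le f_0(W)+\tfrac{Kt}2p_t(W).$$

*(b) For each clean sample $x$,*
$$\big\|\mathbb E[G(v^t,W)\mid x]-G(x,W)\big\|\le C\,p_t(x,W),$$
$$\big\|\mathbb E[\hat h(v^t,W)\mid x]-\hat h(x,W)\big\|_\infty\le U\,p_t(x,W).$$

*Remark 1.* Part (a) requires no margin at $\widehat W$. Suppose that $x=W^oh$, where $W^o\in\mathcal C$ has rank $K$ and $h$ ranges over a compact subset of the interior of $\mathcal H$. Then $m(x,W^o)\ge m_0>0$, and for randomized counts
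$$f_0(\widehat W)\le 3K9^K\,n^{-1}e^{-nm_0/480}.$$
This bound does not require the individual intensities $nx_i$ to be large.

**Corollary 1.** *Let $t=2/n$, $0<\eta\le(\epsilon\epsilon')^2/(KU^2\,\mathbb E\|x\|_1)$ and $\sum_j1/\tau_j<\infty$. Almost surely, every limit point $\bar W$ of Algorithm 1 is approximately critical for the clean loss:*
$$f_0'(\bar W;W-\bar W)\ge-2C\,p_t(\bar W)\,\|W-\bar W\|\qquad\forall\,W\in\mathcal C,$$
*where $f_0'$ is the directional derivative.*

**Theorem 3** (Only two divergences). *A small noise is invisible to first order for a smooth separable divergence if and only if $b=0$, $a$ is affine, and, near the diagonal,*
$$\rho(x,y)=\kappa\int_x^y\frac{s-x}{a(s)}\,ds\quad\text{for some }\kappa>0. \tag{5}$$
*Thus $\rho$ is there a multiple of $(x-y)^2$ or of $\rho_{\rm KL}(x+c,y+c)$ with $c\ge0$.*

In particular, no small noise is invisible for IS, for any $\beta$-divergence with $\beta\notin\{1,2\}$, or for any $\alpha$-divergence with $\alpha\ne1$.

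**Theorem 4** (Only one noise for KL). *Let $d$ be KL and $M\ge1$ an integer. For a centered small noise, the following are equivalent:*

*(i) $B_t(x,W)=o(t^M)$ at every exact fit.*

*(ii) There is a level $s(t)=O(t)$ such that, for every $\xi>0$, the central moments of orders at most $2M$ agree with those of Feller noise at level $s(t)$, up to $o(t^M)$.*

*Remark 2.* At variance $t\xi$, the third central moment is $t^2\xi$ for Poisson noise and $\frac32t^2\xi$ for Feller noise. So Poisson noise satisfies (i) for $M=1$ and fails it for $M=2$.

## VII. Analysis

We first prove the differential identities, and then the four theorems. Three technical lemmas and Corollary 1 are proved in the supplemental material.

### A. Preliminary Lemmas

**Lemma 1.** *Let $\rho$ be smooth, let $A$ have full column rank, and put $y=y^0+Au$. Consider a stationary point in $u$ of $\sum_i\rho(v_i,y_i)+\langle c,u\rangle$ at which $D=\operatorname{diag}(\rho_{yy}(v_i,y_i))\succ0$. The local minimum value $\varphi(v)$ is smooth nearby, and*
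$$\partial_i\varphi=\rho_x,\qquad \partial_i^2\varphi=\rho_{xx}-\frac{\rho_{xy}^2}{\rho_{yy}}P_{ii}. \tag{6}$$
*Here the derivatives of $\rho$ are taken at $(v_i,y_i)$, and $P$ is the orthogonal projector onto the range of $D^{1/2}A$.*

*Proof.* The implicit function theorem gives $\partial_iu=-\rho_{xy}(A^TDA)^{-1}A^Te_i$, so $\partial_iy_i=-\rho_{xy}P_{ii}/\rho_{yy}$. Stationarity gives the first formula, and differentiating it gives the second. ∎

For KL, write $\ell(v,W)=\sum_i(v_i\log v_i-v_i)+\Psi(v)$, where
$$\Psi(v)=\min_{h\in\mathcal H}\Big\{\mathbf 1^TWh-\sum_iv_i\log(Wh)_i\Big\}.$$
The function $\Psi$ is Lipschitz, since $\epsilon\epsilon'\le(Wh)_i\le KU$. Let $\mathcal O_S\cong\mathbb R_{++}^S$ be the set of $v\ge0$ with support $S$.

**Lemma 2.** *The restriction of $\Psi$ to $\mathcal O_S$ has a locally Lipschitz gradient, and almost everywhere on $\mathcal O_S$,*
$$\sum_{i\in S}v_i\partial_i^2\Psi=-\mathrm{df}(v,W). \tag{7}$$

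*Proof.* Let $y,y'$ be fitted vectors for $v,v'\in\mathcal O_S$. Adding their variational inequalities gives
$$\sum_{i\in S}\frac{v_i(y_i'-y_i)^2}{y_iy_i'}\le\sum_{i\in S}\frac{(v_i'-v_i)(y_i'-y_i)}{y_i'}.$$
So $y_S$ is unique and locally Lipschitz in $v$. By Danskin's theorem, $\partial_i\Psi=-\log y_i$ for $i\in S$. This proves the first claim.

Partition $\mathcal O_S$ according to the smallest face of $\mathcal H$ containing all minimizers. The optimality conditions are rational in $(v,h)$. Hence the finitely many pieces are semialgebraic, and almost every $v$ is interior to its piece.

On such a piece, the face has free coordinates $I$ and has a minimizer in its relative interior. By convexity, $\Psi$ is also the minimum over the affine hull of the face, subject only to $(Wh)_S>0$. Along $\ker W_{S,I}$ the objective is affine and bounded below, hence constant.

After discarding these directions, apply Lemma 1 to the coordinates in $S$ with $\rho(v,y)=-v\log y$. We have $\rho_{xx}=0$ and $v\rho_{xy}^2/\rho_{yy}=1$. The left side of (7) is therefore $-\operatorname{tr}P=-\operatorname{rank}W_{S,I}$. ∎

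**Lemma 3.** *The set $\{m>0\}$ is relatively open in $\mathbb R_+^F\times\mathcal C$. On it, $m$ is continuous, $\mathrm{df}=K$, the functions $\Psi,G,\hat h$ are smooth, and*
$$\sum_iv_i\partial_i^2G=0,\qquad\sum_iv_i\partial_i^2\hat h=0.$$

*Proof.* When $m>0$, the minimizer is interior and has a positive definite Hessian. It is therefore unique, and $\mathrm{df}=K$. The implicit function theorem gives openness and local smooth extensions.

Differentiate $\sum_iv_i\partial_i^2\Psi=-K$ in $W$ at interior points of $\mathbb R_+^F\times\mathcal C$, and extend by continuity. This gives the identity for $G=\nabla_W\Psi$. The identity for $\hat h$ follows because $\sum_kw_{ik}G_{ik}=(W\hat h)_i-v_i$ and $W$ has rank $K$. ∎

**Lemma 4.** *If $m(x,W)>0$, there is a relatively open neighborhood $\mathcal G$ of $x$ in $\mathbb R_+^F$ on whose closure $m(v,W)>0$ and $\|v\|_1\le\frac32\|x\|_1$. Its exit time $T$, for the diffusion started at $x$, satisfies $\Pr(T\le t)\le p_t(x,W)$.*

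*Proof.* See Section S-1. ∎

### B. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* We show that, for each fixed $x$ and all $t$,
$$\mathbb E\,\Psi(v^t)=\Psi(x)-\frac12\,\mathbb E\int_0^t\mathrm{df}(v^s,W)\,ds. \tag{8}$$
We use induction on the size of the support $S$ of $x$. The case $x=0$ is trivial.

Let $T_j$ be the exit time from $(1/j,j)^S$, and apply Dynkin's formula to mollifications of $\Psi$ up to time $t\wedge T_j$. By Lemma 2, their second derivatives converge boundedly and almost everywhere on this cube. By (2), the law of $v^s$ restricted to $\mathcal O_S$ has a density for $s>0$. Hence (8) holds with $t\wedge T_j$ in place of $t$.

The times $T_j$ increase to the first time $T_\infty$ at which a coordinate in $S$ vanishes. Since $\Psi$ is Lipschitz and $\mathbb E\sup_{s\le t}\|v^s\|<\infty$, dominated convergence gives (8) at $t\wedge T_\infty$. On $\{T_\infty<t\}$ the support has become smaller. The strong Markov property and the induction hypothesis then complete (8).

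Averaging over $x$ gives (4), with
$$c_t=\mathbb E\sum_i\big(v_i^t\log v_i^t-x_i\log x_i\big)-Kt/2.\qquad∎$$

*Proof of Theorem 2.* Condition on $x$. If $m(x,W)=0$, then $p_t(x,W)=1$ and the bounds are immediate. Otherwise let $T$ be as in Lemma 4.

Before time $T$ we have $\mathrm{df}=K$, which gives the bound on $R_t$ after averaging over $x$. Moreover,
$$f_0(\widehat W)\le f_t(\widehat W)-c_t\le f_t(W)-c_t=f_0(W)+R_t(W).$$

By Lemma 3, $G(v^{s\wedge T},W)$ is a bounded martingale. Therefore
$$\mathbb E\,G(v^t,W)-G(x,W)=\mathbb E\big[(G(v^t,W)-G(v^T,W))\,1_{T\le t}\big].$$
Since $\|v^s\|_1$ is a martingale, $\mathbb E[\|v^t\|_11_{T\le t}]=\mathbb E[\|v^T\|_11_{T\le t}]$. The displayed difference thus has norm at most $2C_0(1+\frac32\|x\|_1)\Pr(T\le t)$. The same argument applies to $\hat h$, whose entries lie in $[0,U]$. ∎

### C. Proof of Theorem 3

Put $\psi=\rho_y$ and $\mathcal A=\sum_i\big(\frac12a(x_i)\partial_i^2+b(x_i)\partial_i\big)$. Taylor's formula gives $B_t=t\,\mathcal AG+o(t)$. So invisibility to first order means that $\nabla_W\mathcal A\ell=0$ near every exact fit. By Lemma 1,
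$$2\mathcal A\ell=\sum_iu(x_i,y_i)-\sum_i\omega(x_i,y_i)P_{ii}, \tag{9}$$
where $u=a(x)\rho_{xx}+2b(x)\rho_x$ and $\omega=a(x)\psi_x^2/\psi_y$.

If $b=0$, $a$ is affine and (5) holds, then $u=\omega=\kappa$. Thus (9) equals $\kappa(F-K)$, which proves sufficiency. We prove necessity in three steps.

*Step 1: Passing to subspaces.* Fix $x^o>0$. Near an exact fit at $x^o$, the loss depends on $W$ only through its range $L$. By local strict convexity, the fitted vector is the unique $y\in L$ near $x^o$ for which $\boldsymbol\psi=(\psi(x_i,y_i))_i$ is orthogonal to $L$.

Let $\Gamma(x^o)$ be the compact connected manifold of $K$-dimensional subspaces containing $x^o$. Each of them arises from an exact fit: take a narrow simplicial cone around $x^o$ in that subspace. The map $W\mapsto L$ is a submersion. Hence there is $\delta>0$ such that, for $\|x-x^o\|<\delta$, the value of (9) is the same for all $L$ with $\operatorname{dist}(x^o,L)<\delta$.

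*Step 2: The function $\omega$ is constant.* Take $x^o=(\xi,\xi,\xi,1,\dots,1)$. For $(x_1,y_1)$ near $(\xi,\xi)$, set
$$x=(x_1,x_1,\xi,1,\dots,1),\qquad y=(y_1,y_1,y_3,1,\dots,1).$$
Choose $y_3$ near $\xi$ so that $\langle y,\boldsymbol\psi\rangle=0$. This is possible because $\partial_y(y\psi)>0$ on the diagonal.

Both $e_1-e_2$ and $e_4-e_5$ are orthogonal to $D^{1/2}y$ and to $D^{-1/2}\boldsymbol\psi$. Choose a $(K-2)$-dimensional space $E$ orthogonal to all four vectors. Define two subspaces $L$ by
$$D^{1/2}L=\operatorname{span}(D^{1/2}y,\ E,\ e),\qquad e\in\{e_1-e_2,\ e_4-e_5\}. \tag{10}$$
Both have fitted vector $y$. Equating their values in (9) gives $\omega(x_1,y_1)=\omega(1,1)>0$. After rescaling $\rho$, we have near the diagonal
$$\psi_y=a(x)\psi_x^2. \tag{11}$$

*Step 3: A second equation.* The last sum in (9) now equals $K$. Thus, for fixed $x$, the function $\sum_iu(x_i,y_i)$ is locally constant on the hypersurface $\sum_iy_i\psi(x_i,y_i)=0$. Its gradient in $y$ is a multiple $\mu$ of the normal $(\partial_y(y\psi)(x_i,y_i))_i$.

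At the points of Step 2, the fourth coordinate gives $\mu=u_y(1,1)/\psi_y(1,1)$, a fixed constant. The first coordinate then gives, near the diagonal,
$$a(x)\psi_{xx}+2b(x)\psi_x=\mu(\psi+y\psi_y). \tag{12}$$
The following lemma, proved in Section S-2, finishes the proof. ∎

**Lemma 5.** *If (11) and (12) hold near the diagonal, then $a$ is affine, $b=0$, and $\psi=(y-x)/a(y)$ near the diagonal.*

### D. Proof of Theorem 4

We continue to write $\ell(x,L)$ as in Step 1. The key lemma is proved in Section S-3.

**Lemma 6.** *For KL and $x=\xi\mathbf 1$, the constant function $1$ and the functions $L\mapsto\sum_i\partial_i^k\ell(x,L)$, $k\ge3$, are linearly independent on $\Gamma(x)$.*

Fix $x$ and a level $s=O(t)$. Let $\Delta_k(\xi)$ be the $k$-th central moment of the given noise minus that of Feller noise at level $s$. Put $\Delta=\max_{i,\,2\le k\le2M}|\Delta_k(x_i)|$.

By Theorem 2(b), the Feller bias at an exact fit is smaller than every power of $t$. Subtracting the two Taylor expansions of order $2M$ gives
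$$B_t(x,W)=\sum_i\sum_{k=2}^{2M}\frac{\Delta_k(x_i)}{k!}\,\partial_i^kG(x,W)+O(t\Delta)+o(t^M). \tag{13}$$
Mixed derivatives contribute $O(t\Delta)$, because their coefficients are differences of products of at least two central moments. This proves that (ii) implies (i).

Now assume (i), and suppose that $\Delta\ne o(t^M)$. Choose a sequence $t\to0$ along which $\Delta/t^M$ is bounded below and each $\Delta_k(x_i)/(k!\,\Delta)$ converges, say to $\delta_k(x_i)$. These limits are not all zero and do not depend on $W$. By (13) and connectedness,
$$\sum_{i,k}\delta_k(x_i)\,\partial_i^k\ell(x,L)\quad\text{is constant on }\Gamma(x). \tag{14}$$

First take $x=\xi\mathbf 1$ and $s=s_\xi\triangleq\operatorname{Var}(v\mid\xi)/\xi$. Then $\delta_2=0$, and (14) contradicts Lemma 6. So the moments at $\xi$ match those of Feller noise at level $s_\xi$, up to $o(t^M)$.

It remains to show that $s_\xi-s_1=o(t^M)$. Take $x=(\xi,\xi,1,\dots,1)$ and $s=s_1$. Feller central moments of order at least three are polynomials in $s$ divisible by $s^2$. Hence $\Delta_2(\xi)=\xi(s_\xi-s_1)$, while every other difference is $o(|s_\xi-s_1|)+o(t^M)$.

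If the claim failed, (14) and (6) would make
$$(\partial_1^2+\partial_2^2)\ell=(2-P_{11}-P_{22})/\xi$$
constant on $\Gamma(x)$. But for the two subspaces (10) with $y=x$, the values of $P_{11}+P_{22}$ differ by one. ∎

### E. Discussions

When the clean coefficients lie on the boundary of $\mathcal H$, the remainder in (4) need not be exponentially small. Theorem 1 still applies, and shows that Feller noise then acts as a penalty on lost degrees of freedom, of size at most $Kt/2$.

Gamma randomization doubles the noise variance of each entry. Averaging the gradient over several randomizations of the same counts reduces the added variance without changing the mean. Our results concern bias, and we have not studied this trade-off numerically. Corollary 1 uses growing mini-batches and a direct proof, because Feller noise violates the support assumption of [1].

Theorem 3 concerns a neighborhood of the exact fits and small independent noise. It does not cover correlated noise, rare large outliers, or the nonsmooth $\ell_1$ and $\ell_2$ distances.

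# Supplemental Material

## S-1. Proof of Lemma 4

Use the notation of Definition 2. Put $\lambda=\lambda_{\min}(J)$ and $\tilde z_i=J^{-1/2}z_i$. Each $z_i$ is a probability vector, so $\|\tilde z_i\|^2\le1/\lambda$. Let $\mathcal G$ consist of the $v\ge0$ with
$$\Big\|\sum_i(v_i-x_i)\tilde z_i\tilde z_i^T\Big\|_2<\frac12,\qquad\Big\|\sum_i(v_i-x_i)\tilde z_i\Big\|<\frac{\sqrt m}8.$$
On its closure, $\frac12J\preceq\sum_iv_iz_iz_i^T\preceq\frac32J$. Testing against $\mathbf 1$ gives $\|v\|_1\le\frac32\|x\|_1$.

Write candidate coefficients as $h_k(1+\delta_k)$ and put $s_i=\langle z_i,\delta\rangle$. On the ellipsoid $\delta^TJ\delta\le m$ we have $\|\delta\|\le r$, so the coefficients are feasible and $|s_i|<1$.

Stationarity at $x$ reads $\sum_i(Wh)_iz_i=\sum_ix_iz_i$. The objective for $v$, minus its value at $\delta=0$, is therefore
$$\sum_i(x_i-v_i)s_i+\sum_iv_i\big(s_i-\log(1+s_i)\big).$$
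Since $s-\log(1+s)\ge s^2/4$ on $(-1,1]$, this is at least $-m/8+m/8=0$ on the boundary of the ellipsoid. By strict convexity, the minimizer is interior. Hence $m(v,W)>0$.

Next, let $\alpha_i$ be weights with $\sum_ix_i\alpha_i^2\le\nu$ and $|\alpha_i|\le\bar\alpha$. Equation (3) and Doob's maximal inequality, with exponential parameter $\gamma/(t\nu+t\bar\alpha\gamma/2)$, give
$$\Pr\Big(\sup_{s\le t}\sum_i\alpha_i(v_i^s-x_i)\ge\gamma\Big)\le\exp\Big(-\frac{\gamma^2}{t(2\nu+\bar\alpha\gamma)}\Big).$$

Take a $\frac14$-net of the unit sphere in $\mathbb R^K$ with at most $9^K$ points $u$. Over this net, $\|A\|_2\le2\max|u^TAu|$ for symmetric $A$, and $\|g\|\le\frac43\max\langle u,g\rangle$. Leaving $\mathcal G$ therefore requires one of at most $3\cdot9^K$ events, of two types:

- $\alpha_i=\pm\langle u,\tilde z_i\rangle^2$, with $\gamma=\frac14$ and $\nu=\bar\alpha=1/\lambda$. Each has probability at most $e^{-\lambda/(36t)}$.
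- $\alpha_i=\langle u,\tilde z_i\rangle$, with $\gamma=3\sqrt m/32$, $\nu=1$ and $\bar\alpha=\lambda^{-1/2}$. Each has probability at most $e^{-9m/(2144t)}$.

Since $m\le\lambda$, both bounds are at most $e^{-m/(240t)}$. ∎

## S-2. Proof of Lemma 5

On the diagonal, $\psi=0$ and $\psi_x=-\psi_y\ne0$. Restricting (11) and (12) to the diagonal shows that $a$ and $b$ are smooth.

Replace $x$ by a coordinate $z$ with $\partial_z=\sqrt a\,\partial_x$, and put $q=\psi_z$. The equations become
$$\psi_y=q^2,\qquad q_z+\tilde b(z)\,q=\mu(\psi+yq^2)$$
for a smooth function $\tilde b$. Let $X=\partial_y-2q\,\partial_z$. The first equation implies
$$Xq=0,\qquad Xq_z=2q_z^2,\qquad X(\psi+yq^2)=0.$$
Applying $X$ to the second equation gives $(q_z/q)^2=\tilde b'(z)$.

By continuity, $q_z/q$ is independent of $y$ on a small square around any diagonal point. So $\psi_x$ is there a product of a function of $x$ and a function of $y$. Thus
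$$\psi=\frac{\phi(y)-\phi(x)}{V(y)},$$
with $\phi'$ and $V$ smooth and nonvanishing. Equation (11) becomes
$$\phi'(y)V(y)-(\phi(y)-\phi(x))V'(y)=a(x)\phi'(x)^2.$$
Differentiating in $y$ gives $\phi''(y)V(y)=(\phi(y)-\phi(x))V''(y)$. Setting $x=y$ yields $\phi''=0$, and then $V''=0$.

Normalize $\phi(x)=x$. The last display then gives $V=a$. Hence $a$ is locally affine, so $a(x)=c_1x+c_0$ on $\mathbb R_{++}$ with $c_0,c_1\ge0$. Finally, (12) reads
$$-2b(x)=\mu\big[y-x+y\,a(x)/a(y)\big].$$
The bracket is strictly increasing in $y$, so $\mu=0$ and $b=0$. ∎

## S-3. Proof of Lemma 6

By homogeneity, take $\xi=1$. Put $F'=F-K+2\ge5$ and restrict to the subspaces
$$L=\operatorname{span}(\mathbf 1,\zeta)\oplus\mathbb R^{K-2},\qquad\zeta\in\mathbb R^{F'}\setminus\{0\},\quad\sum_i\zeta_i=0.$$
The last $K-2$ coordinates are fitted exactly. Write the other fitted values as a multiple of $\mathbf 1+\theta\zeta$. Up to a function of $v$ alone, $\ell$ equals $-\Lambda$, where
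$$\Lambda(v)=\max_\theta\sum_{i\le F'}v_i\log(1+\theta\zeta_i).$$

Put $\sigma_k=\sum_i\zeta_i^k$ and
$$\pi(\theta)=\sum_i\frac{\zeta_i^2}{1+\theta\zeta_i}=\sigma_2-\sigma_3\theta+\sigma_4\theta^2-\cdots.$$
At $v=\mathbf 1+\gamma e_i$, the maximizer satisfies
$$\theta=\frac{\gamma\,\zeta_i}{(1+\theta\zeta_i)\,\pi(\theta)},\qquad \partial_i\Lambda=\log(1+\theta\zeta_i).$$
Lagrange inversion gives, for $k\ge2$,
$$\partial_i^k\Lambda(\mathbf 1)=(k-2)!\,[\theta^{k-2}]\,\frac{\zeta_i^k}{(1+\theta\zeta_i)^k\,\pi(\theta)^{k-1}}.$$
Consequently $\sigma_2^{2k-3}\sum_i\partial_i^k\Lambda(\mathbf 1)$ is a polynomial in $\zeta$. Modulo $\sigma_2$, it equals
$$(k-2)!\binom{2k-4}{k-2}\sigma_k\,\sigma_3^{k-2}.$$

Suppose there is a nontrivial linear relation, and let $k\ge3$ be its largest index. Multiplying by $\sigma_2^{2k-3}$ gives a polynomial identity on the real hyperplane $\sigma_1=0$, hence also on the complex one. It follows that $\sigma_k\sigma_3^{k-2}=0$ for every complex $\zeta$ with $\sigma_1=\sigma_2=0$.

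Since $F'\ge5$, we can choose $\zeta$ with $\prod_i(1-\theta\zeta_i)=1-\theta^3-\theta^4-\theta^5$. Then
$$\sum_{j\ge1}\sigma_j\theta^j/j=-\log(1-\theta^3-\theta^4-\theta^5).$$
Thus $\sigma_1=\sigma_2=0$, while $\sigma_j>0$ for every $j\ge3$. This is a contradiction. ∎

## S-4. Proof of Corollary 1

Let $g(W)=\mathbb E\,G(v^t,W)$, $E_j=\bar G_j-g(W_j)$ and $Z_j=W_{j+1}-W_j$. The Hessian of $W\mapsto d(v\Vert Wh)$ on $\mathcal C$ has norm at most $KU^2\|v\|_1/(\epsilon\epsilon')^2$. Freezing the coefficients at $\hat h(v,W_j)$ and taking expectations gives
$$f_t(W_{j+1})\le f_t(W_j)+\langle g(W_j),Z_j\rangle+\|Z_j\|^2/(2\eta).$$
The projection satisfies
$$\langle\eta\bar G_j+Z_j,\ W-W_{j+1}\rangle\ge0\qquad\forall\,W\in\mathcal C. \tag{S-1}$$
Taking $W=W_j$ and combining the two inequalities yields
$$f_t(W_{j+1})\le f_t(W_j)-\|Z_j\|^2/(4\eta)+\eta\|E_j\|^2.$$
Since $\mathbb E\|E_j\|^2=O(1/\tau_j)$ and $f_t\ge0$, both $E_j$ and $Z_j$ tend to zero almost surely.

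Pass to a subsequence with $W_j\to\bar W$, and put $Y=W-\bar W$. By (S-1), $\liminf\langle g(W_j),Y\rangle\ge0$. Lemma 3 makes $m$ lower semicontinuous, so $p_t(\cdot)$ is upper semicontinuous by Fatou's lemma. Theorem 2(b) now gives
$$\liminf\,\mathbb E\langle G(x,W_j),Y\rangle\ge-C\,p_t(\bar W)\|Y\|.$$

By Danskin's theorem and dominated convergence, $f_0'(\bar W;Y)=\mathbb E\,\ell'(x,\bar W;Y)$. If $m(x,\bar W)>0$, then $\langle G(x,W_j),Y\rangle\to\ell'(x,\bar W;Y)$. The remaining $x$ have probability at most $p_t(\bar W)$, and for them the two quantities differ by at most $C\|Y\|$. The claim follows. ∎
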